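# Starting Small without Convexity: The Cost of Statistical Accuracy in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex risks, methods with adaptive sample sizes reach the statistical accuracy of an $n$-sample in $O(n)$ steps. We ask whether this extends to smooth non-convex risks, where statistical accuracy means a gradient of norm $n^{-1/2}$. In every fixed dimension $d$, about $n$ examples suffice to determine such a point. We show that $\tilde O(n)$ evaluations of losses and gradients suffice to find one if and only if $d\le 3$. For $d\ge 13$, every randomized algorithm needs $\tilde\Omega(n^{3/2})$ evaluations, however it revisits its data. More generally, three standard rates of non-convex optimization are optimal up to logarithms already in dimension 13: the rate $\epsilon^{-4}$ of stochastic gradient descent, the rate $\epsilon^{-3}$ of variance reduction, and the rate $\sqrt N\epsilon^{-2}$ for sums of $N$ functions. The earlier lower bounds for these rates use a dimension that grows polynomially with $1/\epsilon$.

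## 1 Introduction

A sample of size $n$ determines the expected risk only up to some statistical accuracy, and there is little reason to optimize further. Daneshmand, Lucchi and Hofmann (2016) used this observation to control the sample size during optimization. Their method, dynaSAGA, uses few examples while the iterate is crude and more as it improves. Their analysis for strongly convex risks gives statistical accuracy after $2n$ steps. They closed by suggesting that the principle extends to non-convex optimization.

How far does it extend? Known lower bounds rule out linear cost when the dimension is very large. In that regime, however, uniform convergence fails too, and the premise of the program is lost. What happens in fixed dimension, where the sample is known to be accurate everywhere? Can coarse information then be used to save most of the accurate measurements? We show that it can in three dimensions, and that in thirteen it saves at most a polylogarithmic factor.

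### 1.1 Risk Minimization without Convexity

Examples $x_1,x_2,\dots$ are drawn i.i.d. Each defines a differentiable loss $f_x:\mathbb R^d\to\mathbb R$. The expected risk is $\mathcal R=\mathbf E f_x$, and $\mathcal R_S$ is the average loss on a sample $S$. We assume:

- $\mathcal R(0)-\inf\mathcal R\le\Delta$, and $\nabla\mathcal R$ is $L$-Lipschitz;
- $\|\nabla f_x(w)-\nabla\mathcal R(w)\|\le\sigma$ for all $x$ and $w$;
- every $\nabla f_x$ is $\bar L$-Lipschitz, where $L\le\bar L\le\infty$.

A point $w$ is *$\epsilon$-stationary* if $\|\nabla\mathcal R(w)\|\le\epsilon$. Three dimensionless quantities will appear:

$$
n=\frac{\sigma^2}{\epsilon^2},\qquad \Lambda=\frac{L\Delta}{\epsilon^2},\qquad D=\frac{\Delta}{\epsilon}\min\Big\{\frac L\epsilon,\frac{\bar L}{\sigma}\Big\}.
$$

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

### 1.2 Statistical efficiency

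A standard covering argument identifies $\epsilon$ as the statistical accuracy of an $n$-sample, up to a logarithm (see the appendix).

**Lemma 1.** *Let $\bar L<\infty$ and $|S|\ge Cdn\log(2+\bar L\Delta/\epsilon^2)$. With probability at least $1/2$, every minimizer of $\|\nabla\mathcal R_S\|$ over the ball of radius $2\Delta/\epsilon$ is $\epsilon$-stationary.*

Order $n$ examples are also necessary, since the problem contains the estimation of a mean.

### 1.3 Stochastic Gradient Optimization

A *query* $(i,w)$ returns $f_{x_i}(w)$ and $\nabla f_{x_i}(w)$. An algorithm may choose both $i$ and $w$ adaptively and at random. It may therefore follow any sample schedule, with unlimited data and memory. Let $\mathsf T_d$ be the least number of queries with which some algorithm finds an $\epsilon$-stationary point, with probability at least $1/2$, on every problem above.

For $\epsilon\le\sigma$, stochastic gradient descent (SGD) uses $O(L\Delta\sigma^2/\epsilon^4)$ queries (Ghadimi and Lan, 2013). The variance-reduced method SPIDER uses $O(\bar L\Delta\sigma/\epsilon^3+\sigma^2/\epsilon^2)$ queries (Fang et al., 2018). Hence, for $n,D\ge1$,

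$$
\mathsf T_d\le CnD. \tag{1}
$$

We may think of $D$ as the number of passes that the better of these methods needs.

### 1.4 Contributions

Our main question is whether the factor $D$ can be removed when the dimension is fixed.

**Theorem 2.**

*(a) If $d\le3$, then $\mathsf T_d\le C(n+\Lambda)\log^7(2+\Lambda)$, even for $\bar L=\infty$.*

*(b) If $4\le d\le12$ and $D\ge C$, then $\mathsf T_d\ge nD^{\gamma_d}/\log^CD$, where $\gamma_d=\frac{(d-3)^2}{2d(d-1)}$.*

*(c) If $d\ge13$ and $D\ge C$, then $\mathsf T_d\ge nD/\log^CD$.*

Parts (a) and (b) locate the exact dimension at which nearly linear cost is lost. Part (c) matches (1) in all parameters, up to logarithms. Corollary 8 gives the corresponding result for finite sums.

## 2 Related Work

Mokhtari, Ozdaglar and Jadbabaie (2019) extended adaptive sample sizes to non-convex risks under a strong Morse condition. Theorem 2(b) shows that linear cost requires some additional assumption once $d\ge4$.

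Arjevani et al. (2023) proved the lower bounds $\epsilon^{-4}$ under bounded variance and $\epsilon^{-3}$ under mean-squared smoothness. For finite sums, see Fang et al. (2018), Li et al. (2021), and the recent account of Zhou (2026). These constructions hide a chain of new directions, so their dimension grows polynomially with $1/\epsilon$.

Fixed dimension has been studied with exact oracles by Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). Gradient descent was recently shown to be optimal for $d\ge7$ (arXiv:2612.39689), and up to logarithms for $d\ge6$ (Ou, Paudice and Wang, arXiv:2612.42959). These are the closest results to Theorem 2(c). One cannot simply multiply them by the price $n$ of an accurate gradient, because a steep feature of the risk can be seen from very few examples. Our construction accounts for the price of features at every scale.

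Several ingredients come from earlier work. The algorithm combines the parallel trap of Hollender and Zampetakis with multilevel Monte Carlo estimation (Heinrich, 2001). A hidden valley in a backward-sloping plateau goes back to Vavasis, and Bubeck and Mikulincer let such a valley follow an unpredictable path. Averaging over the place where a random path is cut follows work on local search (Aldous, 1983; Aaronson, 2006).

## 3 Methodology

### 3.1 Setting and Assumptions

Adding unused coordinates shows that $\mathsf T_d$ is nondecreasing in $d$. For the lower bounds we may thus assume $4\le d\le13$, so constants depending on $d$ are absolute. The variance of a random vector means the sum of its coordinate variances.

Let $\kappa,\ell\ge1$. A *$(\kappa,\ell,B,\Omega)$-landscape* consists of a random function $V:\mathbb R^d\to\mathbb R$, a random target set $Z$, and $\sigma$-fields $\mathcal G_1,\dots,\mathcal G_B$ with the following properties.

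- **(L1)** $V(0)=0$ and $V\ge-4\ell$. The gradient is $\kappa$-Lipschitz, and $\|\nabla V\|\ge1/\kappa$ outside $Z$.
- **(L2)** $V$ is non-random outside the ball of radius $10\ell$.
- **(L3)** $\mathbf P(w\in Z\mid\mathcal G_t)\le1/10$ for all $w$ and $t$.
- **(L4)** There are non-random functions $\omega_t$ such that, for all $w$,

$$
\operatorname{Var}(\nabla V(w)\mid\mathcal G_t)\le\omega_t(w),\qquad\sum_{t=1}^B\omega_t(w)\le\Omega.
$$

The field $\mathcal G_t$ will describe a valley up to its $t$-th turn. Condition (L4) says that no single query is informative about what lies beyond many different turns.

### 3.2 From Landscapes to Losses

**Theorem 3.** *If a $(\kappa,\ell,B,\Omega)$-landscape exists and $C\kappa^3\ell\le D$, then*

$$
\mathsf T_d\ge\frac{c\,nB}{\kappa^2\,\Omega\log^3D}.
$$

*Proof.* We expand $V$ in splines and let each example carry noisy copies of the coefficients.

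*Expansion.* Let $\beta$ be the centered tensor-product cubic B-spline. It is nonnegative, $C^2$, and supported in $[-2,2]^d$. Its integer translates reproduce affine functions. Set $\delta_j=c2^j/\kappa^2$, and let $J$ be the first index with $\delta_J>10\ell$. Then $J\le C\log D$. Define

$$
\beta_{j,v}(w)=\beta(w/\delta_j-v),\qquad V_j=\sum_{v\in\mathbb Z^d}V(\delta_jv)\beta_{j,v}.
$$

Subtracting a first-order Taylor polynomial of $V$ gives, for small enough $c$,

$$
|V_0-V|\le1,\qquad\|\nabla V_0-\nabla V\|\le\frac1{2\kappa},\qquad\|\nabla^2V_0\|\le C\kappa. \tag{2}
$$

By (L1) and (L2), $V_J$ is non-random. The two-scale relation for B-splines gives

$$
V_0=V_J+\sum_{j<J}\sum_v\delta_j\alpha_{j,v}\beta_{j,v},\qquad
\alpha_{j,v}=\sum_{v'}p_{v,v'}\frac{V(\delta_jv)-V(2\delta_jv')}{\delta_j}.
$$

Here $p_{v,\cdot}$ is a fixed probability vector supported on $\|v-2v'\|_\infty\le2$. Each $\alpha_{j,v}$ is thus an average of derivatives of $V$ along vectors of norm at most $2\sqrt d$. Jensen's inequality and (L4) provide non-random numbers $\omega_t(j,v)$ with

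$$
\operatorname{Var}(\alpha_{j,v}\mid\mathcal G_t)\le\omega_t(j,v),\qquad\sum_t\omega_t(j,v)\le4d\,\Omega. \tag{3}
$$

Call $(j,v)$ *active* if $j<J$ and $\|\delta_jv\|_\infty\le30\ell$. All other coefficients are non-random.

*Losses.* An example $x$ has one independent entry $x_{j,v}$ for each active pair, with density $\cos^2(\pi u/2)$ on $[-1,1]$. Put

$$
f_x(w)=3\kappa\epsilon h\Big(V_0+\nu\sum_{\text{active}}\delta_jx_{j,v}\beta_{j,v}\Big)(w/h),
$$

where

$$
\nu=\frac{c\,\sigma}{\kappa J\epsilon},\qquad h=C\kappa^2\max\Big\{\frac\epsilon L,\frac\sigma{\bar L}\Big\}=\frac{C\kappa^2\Delta}{\epsilon D}.
$$

The noise has gradient at most $C\kappa\epsilon\nu J\le\sigma$ and Hessian at most $C\kappa^2\sigma/h\le\bar L/2$. By (2), the risk has Hessian at most $C\kappa^2\epsilon/h\le L/2$ and initial gap at most $18\kappa\epsilon h\ell\le\Delta$. So the problem is admissible for every $V$. All its $\epsilon$-stationary points lie in $hZ$.

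*Choice of a cut.* Consider an algorithm with $T$ queries that outputs a point of $hZ$ with probability at least $1/2$. A query to example $x$ is determined by at most $5^dJ$ of the numbers $\alpha_{j,v}+\nu x_{j,v}$. Reveal these numbers one at a time, skipping those already revealed. Given $V$, each new observation has fresh noise.

Let $X_t$ be the sum of $\omega_t(j,v)$ over all observations. By (3), $\sum_tX_t\le CJT\Omega$ on every run. Set $\bar X=10CJT\Omega/B$. Then some $t$ has $\mathbf P(X_t>\bar X)\le1/10$. Fix this $t$, and make the algorithm abort before $X_t$ exceeds $\bar X$. It still succeeds with probability at least $2/5$.

*Change of measure.* Fix a realization of the landscape. Let $P$ be the law of the run. Let $P_0$ be its law when every $\alpha_{j,v}$ is replaced by $\bar\alpha_{j,v}=\mathbf E[\alpha_{j,v}\mid\mathcal G_t]$.

For the $i$-th observation, write $p_i$ and $p_i^0$ for the two densities, and set $e_i=1-\int\sqrt{p_ip_i^0}$. The derivative of $\cos(\pi u/2)\mathbf 1_{|u|\le1}$ has squared $L^2$ norm $\pi^2/4$. Therefore

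$$
e_i\le\frac{\pi^2(\alpha_{j,v}-\bar\alpha_{j,v})^2}{8\nu^2}.
$$

For any event $E$ and $0<\eta<1$, we claim that

$$
P(E)\le P_0(E)+P_0\Big(\sum_ie_i>\eta\Big)+\sqrt{2\eta}. \tag{4}
$$

To see this, stop the run just before $\sum_i e_i$ would exceed $\eta$. Under $P_0$, the stopped product of the factors $\sqrt{p_i/p_i^0}/(1-e_i)$ has mean one. Since $\prod_i(1-e_i)\ge1-\eta$, the two stopped laws have Hellinger affinity at least $1-\eta$. Their total variation distance is thus at most $\sqrt{2\eta}$. The event $E\cup\{\sum_ie_i>\eta\}$ is determined by the stopped run, which proves (4).

Apply (4) to the event of success, and average over the landscape. Under $P_0$, the run is independent of the landscape given $\mathcal G_t$. So it succeeds with probability at most $1/10$ by (L3), and $\mathbf E\sum_ie_i\le C\bar X/\nu^2$ by (3). With $\eta=1/200$ we get

$$
\tfrac25\le\tfrac1{10}+C\bar X/\nu^2+\tfrac1{10}.
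$$

Hence $T\ge c\nu^2B/(J\Omega)$, as claimed. ∎

In other words, the algorithm pays about one pass for each turn, provided $\kappa$ and $\Omega$ are small. It remains to fit many turns into a valley of length $\ell$.

### 3.3 Corridors and Chambers

Write $w=(s,y)\in\mathbb R\times\mathbb R^m$ with $m=d-1$, and call $s$ the time. The landscape will be $\Phi(s,y)-s$, apart from a final term that bounds it below. Its gradient has norm at least $1/(2\kappa)$ wherever one of the following inequalities holds with $\kappa\ge1$:

$$
\text{(A)}\quad\partial_s\Phi\ge2-\kappa|\nabla_y\Phi|,\qquad\qquad
\text{(B)}\quad\partial_s\Phi\le\kappa|\nabla_y\Phi|.
$$

A *corridor* from $a$ to $b$, of length $\ell$, height $H$ and constant $\kappa$, is a continuous function $\Phi:[0,\ell]\times\mathbb R^m\to[0,H]$ with three properties.

- **(C1)** On $\{\Phi<H\}$ it has a locally Lipschitz gradient, with $\|\nabla\Phi\|^2\le\kappa\Phi$ and, almost everywhere, $\|\nabla^2\Phi\|\le\kappa$.
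- **(C2)** Every point of $\{\Phi<H\}$ satisfies (A) or (B). Those with $\Phi\ge\ell$ satisfy (A).
- **(C3)** It equals $\min\{H,|y-a|^2\}$ for $s$ near $0$, and $\min\{H,|y-b|^2\}$ for $s$ near $\ell$.

Its *radius* is the supremum of $|y|$ on $\{\Phi<H\}$. Its *energy* is

$$
\mathcal E(\Phi)=\sup_s\int_{\{y:\,\Phi(s,y)<H\}}\big(1+\|\nabla\Phi\|^2\big)\,dy.
$$

Corridors of equal height with matching endpoints can be concatenated. Lengths add, while the constant, radius and energy are the maxima over the pieces.

Fix a smooth nondecreasing function $\vartheta$ that vanishes on $(-\infty,1/4]$ and equals one on $[3/4,\infty)$. We use two elementary corridors of length $\ell\ge1$.

A *link* from $a$ to $b$, with $|a-b|\le3\ell$ and $1\le H\le\ell^2$, is

$$
\min\{H,|y-\xi(s)|^2\},\qquad\xi(s)=a+(b-a)\vartheta(s/\ell).
$$

A *guide* from $0$ to $b$, with $|b|\le\ell$, is $\min\{12\ell,|y-\xi(s)|^2/g(s)^2\}$, where

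$$
\xi(s)=b\,\vartheta(3s/\ell-1),\qquad g(s)=1+(\sqrt\ell-1)\big[\vartheta(3s/\ell)-\vartheta(3s/\ell-2)\big].
$$

A guide first widens, then moves while its slopes are bounded, and then narrows again.

**Lemma 4.** *Links and guides are corridors with constant $C$. A link has energy at most $CH^{1+m/2}$. A guide has energy at most $C\ell^m$ and radius at most $9\ell/2$.*

The next operation hides a corridor in the floor of a deeper one. Fix a smooth, concave, nondecreasing function $\chi$ with $\chi(u)=u$ for $u\le1$ and $\chi(u)=3/2$ for $u\ge2$. Define the clipped value

$$
[\psi]_\tau=\tau\chi(\psi/\tau),\qquad[\psi]_0=0.
$$

Let $\Psi$ be a corridor from $0$ to $b$ of length $\ell$ and height $12\ell$. Extend it by

$$
\tilde\Psi(s,y)=\begin{cases}|y|^2,&s<2\ell,\\ \Psi(s-2\ell,y),&2\ell\le s\le3\ell,\\ |y-b|^2,&s>3\ell.\end{cases}
$$

Given $r$ and $H$, put $\tau_0(s)=(s-1)_+^2-(s-2)_+^2$ and

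$$
\tau(s)=\tau_0(s)+\frac{2H}{\ell^2}(s-3\ell)_+^2,\qquad\rho(s)=5r\,\vartheta(s/\ell-1),\qquad W=\frac{H}{H+\rho^2}\big(|y|-\rho\big)_+^2.
$$

The *chamber* around $\Psi$ is

$$
\Phi=\min\big\{H,\;[\tilde\Psi]_{\tau(s)}+W\big\},\qquad0\le s\le4\ell. \tag{5}
$$

The wall $W$ first opens to radius $5r$. The corridor $\Psi$ then crosses the floor. Finally the floor rises to height $H$, leaving only a narrow exit at $b$.

**Lemma 5.** *Suppose that $\Psi$ has constant $\kappa$ and radius at most $9r/2$, that $|b|\le r$, and that $8\le r\le\ell\le H\le r^2$. Then (5) is a corridor from $0$ to $b$ of length $4\ell$, height $H$, constant $C\kappa$ and radius at most $11r$. Moreover,*

$$
\mathcal E(\Phi)\le C\big(\mathcal E(\Psi)+H^2r^{m-2}\big).
$$

Both lemmas are proved in the appendix.

## 4 Algorithms & Analysis

### 4.1 Computationally Limited Learning

Fix $\Delta,L,\bar L,\sigma$ and let $n$ grow. Then $\Lambda$ is of order $n$. The quantity $D$ is of order $\sqrt n$ if $\bar L<\infty$, and of order $n$ otherwise. Table 1 restates Theorem 2 in this regime.

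*Table 1. Queries needed to reach the statistical accuracy of an $n$-sample, up to logarithms.*

| Dimension | Smooth losses ($\bar L<\infty$) | Only the risk smooth ($\bar L=\infty$) |
|---|---|---|
| $d\le3$ | $n$ | $n$ |
| $4\le d\le12$ | between $n^{1+\gamma_d/2}$ and $n^{3/2}$ | between $n^{1+\gamma_d}$ and $n^2$ |
| $d\ge13$ | $n^{3/2}$ | $n^2$ |

### 4.2 Trapping with Dynamic Sample Sizes

Take $d=3$. If $\Lambda\le1/2$, the origin is $\epsilon$-stationary, because $\|\nabla\mathcal R(0)\|^2\le2L\Delta$. So assume $\Lambda>1/2$.

The algorithm shrinks a box that contains a nearly stationary point. To cut the box, it estimates the risk on two planes. Differences over long distances receive large samples, and differences over short distances receive small ones.

**Algorithm 1.** Set $I=3\lceil\log_{3/2}(40\Lambda)\rceil$ and $\epsilon_i=\frac\epsilon4(1+i/I)$. Start with $w=0$ and $Q=[-5\Delta/\epsilon,5\Delta/\epsilon]^3$. For $i=0,\dots,I-1$:

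1. Let $r$ be the longest side of $Q$. Let $E_1,E_2$ be the cross-sections at one third and two thirds of that side. Set $\eta=\epsilon r/(100I)$, and let $J\ge0$ be least with $Lr^24^{-J}\le\eta$.
2. On each cross-section, form the nested grids with $2^j\times2^j$ cells, for $0\le j\le J$. Join each node of level $0$ to $w$. Join each new node of level $j\ge1$ to a nearest node of level $j-1$.
3. For each edge $(u,u')$ of level $j$, average $f_x(u)-f_x(u')$ over a fresh sample of size
$$
M_j=\big\lceil Cn4^{-j}I^2(J+1)^2\log(2+\Lambda)\big\rceil.
$$
4. Sum these averages along the edges, interpolate bilinearly, and add $\epsilon_i\|u-w\|$. This gives an estimate $\hat G$ on $E_1\cup E_2$ of
$$
G(u)=\mathcal R(u)-\mathcal R(w)+\epsilon_i\|u-w\|.
$$
5. If $\min\hat G\le-\eta$, move $w$ to a minimizer of $\hat G$.
6. Cut $Q$ along the plane farther from $w$, and keep the part containing $w$.

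Return $w$.

**Proposition 6.** *Algorithm 1 uses at most $C(n+\Lambda)\log^7(2+\Lambda)$ queries. It returns an $\epsilon$-stationary point with probability at least $1/2$.*

*Proof.* We have $4^J\le CI\Lambda$, and level $j$ has $O(4^j)$ edges. Summing $4^jM_j$ over levels and rounds gives the query bound.

An edge of level $j$ has length at most $2r2^{-j}$. So $f_x(u)-f_x(u')$ lies within $2\sigma r2^{-j}$ of its mean. By Hoeffding's inequality and a union bound, with probability at least $1/2$ every edge in every round has error at most $\eta/(2J+2)$. Bilinear interpolation adds an error of at most $Lr^24^{-J}/4$. On this event, $|\hat G-G|\le\eta$ in all rounds.

We show by induction that $G>0$ on $\partial Q$. Initially this follows from $\epsilon_0\cdot5\Delta/\epsilon>\Delta$. Let $w'$ be the point after Step 5. Whether or not it moved, $G(w')\le0$ and $G\ge G(w')-2\eta$ on $E_1\cup E_2$. By the triangle inequality, the function $G'$ of the next round satisfies

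$$
G'(u)\ge G(u)-G(w')+\frac{\epsilon}{4I}\|u-w'\|.
$$

This is positive on the old boundary. On the new face we have $\|u-w'\|\ge r/6$, so it is at least $-2\eta+\epsilon r/(24I)>0$.

At the end, $G(w)=0$ and $G>0$ on $\partial Q$. Hence $G$ has an interior minimizer, at which $\|\nabla\mathcal R\|\le\epsilon_I=\epsilon/2$. The final box has diameter less than $\epsilon/(2L)$, so $w$ is $\epsilon$-stationary. ∎

This proves Theorem 2(a). It also shows why three dimensions are special. A cutting plane has about $2^{j(d-1)}$ edges of level $j$, each needing a fraction $4^{-j}$ of the sample.

### 4.3 Lower Bound Recurrence

A *schedule* consists of radii $r_0,\dots,r_K$ and positive integers $q_1,\dots,q_K$, with $K\ge1$. Define

$$
\ell_0=r_0,\qquad\ell_k=4q_k\ell_{k-1}+(q_k+1)r_k,\qquad B_0=1,\qquad B_k=q_kB_{k-1}.
$$

We require

$$
r_0\ge8,\qquad r_k\ge4r_{k-1},\qquad12\ell_k\le r_{k-1}^2\qquad(1\le k\le K). \tag{6}
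$$

A *path of level $k$* is a random corridor of length $\ell_k$ and height $12\ell_k$. It leads from $0$ to a uniform point of the ball of radius $r_k$. At level $0$ it is a guide. At level $k\ge1$ it is built as follows, with all random choices independent.

1. Draw $q_k$ paths of level $k-1$. Enclose each in a chamber with $r=r_{k-1}$ and $H=12\ell_k$.
2. Draw $a_1,\dots,a_{q_k+1}$ uniformly from the ball of radius $r_k$. Translate the $i$-th chamber by $a_i$.
3. Using links of length $r_k$, join $0$ to $a_1$, and join the exit of the $i$-th chamber to $a_{i+1}$.

The radius of this path is at most $r_k+11r_{k-1}\le9r_k/2$. So Lemma 5 applies at every level. By induction, a path of level $k\ge1$ has constant at most $C^k$ and energy

$$
\mathcal E_k\le C^k\ell_k^2r_{k-1}^{m-2}. \tag{7}
$$

To obtain a function on all of $\mathbb R^d$, take a path $\Psi$ of level $K$, with exit $b$. Put $\ell=\ell_K$ and $r=r_K$, and define $\tilde\Psi$ and $\rho$ as before. Let

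$$
\tau_*(s)=\begin{cases}\tau_0(s),&s\le3\ell+3,\\ 6\ell+4-(s-3\ell-4)^2,&3\ell+3\le s\le3\ell+4,\end{cases}
$$

and extend $\tau_*$ symmetrically about $3\ell+4$. Let $\varphi(u)=u_+^2-(u-1)_+^2$. Set

$$
V(s,y)=-s+[\tilde\Psi]_{\tau_*(s)}+\varphi\big(|y|-\rho(s)\big)+(s-3\ell)_+^2,\qquad Z=\{|y-b|\le1\}. \tag{8}
$$

Number the $B_K$ guides in order of time. The field $\mathcal G_t$ records the choices that precede guide $t$. Precisely, for each path that contains guide $t$ in its $i$-th chamber, it records $a_1,\dots,a_i$ and the chambers $1,\dots,i-1$ of that path.

**Proposition 7.** *Under (6), equation (8) defines a $(C^K,\ell_K,B_K,\Omega)$-landscape with*

$$
\Omega= C^K\left(1+\sum_{k=1}^K\left[\frac{B_{k-1}\,\ell_k^{1+m/2}}{r_{k-1}^m}+\frac{B_k\,\ell_k^2\,r_{k-1}^{m-2}}{r_k^m}\right]\right). \tag{9}
$$

The two terms in brackets correspond to two possible shortcuts: searching for the exit of the current chamber, and searching for a later chamber.

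*Proof.* Properties (L1) and (L2) are checked in the appendix. The exit $b$ is independent of every $\mathcal G_t$, so (L3) holds with probability at most $r_K^{-m}$.

For (L4), fix $(s,y)$. We bound each conditional variance by the mean squared distance to a $\mathcal G_t$-measurable vector. All pieces occupy non-random time intervals, so the bounds below depend only on $s$ and $t$. Since $V$ is $C^1$, a junction time may be assigned to either adjacent piece.

For $s<2\ell_K$ nothing is random. For $s>3\ell_K$, the gradient differs from a non-random vector only if $|y-b|\le C\sqrt{\ell_K}$, and then by at most $C\sqrt{\ell_K}$. The sum over $t$ is therefore at most $CB_K\ell_K^{1+m/2}/r_K^m$. By (6), this is covered by the last term of (9).

Now let $2\ell_K\le s\le3\ell_K$. Consider the path $\Psi_k$ of lowest level $k$ that contains both guide $t$ and time $s$. Its starting point and those of all enclosing paths are $\mathcal G_t$-measurable. Measure $y$ from its starting point.

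If $|y|\ge5r_k$, then $\nabla V$ depends only on these starting points, and its conditional variance is zero. If $|y|<5r_k$, then all enclosing walls vanish and

$$
V=-s+[\Psi_k]_\tau,
$$

where $\tau$ is the clipping level of this path and $\tau'=2$. Indeed, $[\Psi_k]_\tau\le9\ell_k$, while all outer clipping levels are at least $4\ell_{k+1}-3>9\ell_k$. Thus $\nabla V=(2,0)$ wherever $\Psi_k=12\ell_k$, and $\|\nabla V-(2,0)\|\le\|\nabla\Psi_k\|+3$ elsewhere.

*Level $k=0$.* In the first third of the guide, the gradient is $\mathcal G_t$-measurable. In the second third it is bounded by $C$. In the last third, the guide is a fixed function translated by a uniform point, so the variance is at most $C\mathcal E(\Psi_0)/r_0^m\le C$. At most one $t$ falls in this case.

*Level $k\ge1$.* Let guide $t$ lie in the $i$-th chamber of $\Psi_k$. By minimality of $k$, time $s$ is outside the path enclosed by that chamber. Three cases remain.

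(i) *Time $s$ precedes the enclosed path.* The gradient is then $\mathcal G_t$-measurable.

(ii) *Time $s$ lies in the last quarter of chamber $i$, or in the following link.* The center $\xi$ of the paraboloid is a fixed convex combination of the exit of chamber $i$ and $a_{i+1}$. Given $\mathcal G_t$, these points are independent and uniform in balls of radii $r_{k-1}$ and $r_k$. One of the two coefficients is at least $1/2$, so $\xi$ has density at most $Cr_{k-1}^{-m}$.

Write $H=12\ell_k$. If $|y-\xi|^2>2H$, then near $(s,y)$ the path equals $H$ in the link. In the chamber it equals $\min\{H,\frac32\tau+W\}$, with that chamber's $\tau$ and $W$. Both expressions are $\mathcal G_t$-measurable. After clipping, their gradients and the true gradient have squared norm at most $C\ell_k$. The variance is therefore at most $C\ell_k^{1+m/2}/r_{k-1}^m$. At most $B_{k-1}$ values of $t$ fall in this case.

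(iii) *Time $s$ lies in a later chamber or link.* A later chamber is translated by a uniform point that is independent of its contents and of $\mathcal G_t$. The variance is therefore at most $C\mathcal E_k/r_k^m$. The center of a later link has conditional density at most $Cr_k^{-m}$, which gives variance at most $C\ell_k^{1+m/2}/r_k^m$. By (6) and (7), both bounds are at most $C^k\ell_k^2r_{k-1}^{m-2}/r_k^m$. At most $B_k$ values of $t$ fall in this case.

Summing over the cases and over $k$ gives (9). ∎

### 4.4 Analysis

We now choose two schedules in terms of a large parameter $X$.

*Proof of Theorem 2(b).* Write $\gamma=\gamma_d=\frac{(m-2)^2}{2m(m+1)}$. Take $K=1$ and

$$
r_0=X^{1/2+1/m},\qquad r_1=X^{1-\gamma},\qquad q_1=\lceil X^\gamma\rceil.
$$

Since $\gamma<1/2-1/m$, we have $\ell_1=\Theta(X)$, and (6) holds for large $X$. The two terms in (9) are powers of $X$, up to constants, with exponents

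$$
1+\frac m2-m\Big(\frac12+\frac1m\Big)=0,\qquad(m+1)\gamma-\frac{(m-2)^2}{2m}=0.
$$

Thus $\kappa,\Omega\le C$ and $B_1\ge X^\gamma$. Apply Theorem 3 with $X=cD$. ∎

*Proof of Theorem 2(c).* Take $m=12$. Define $X_K=X$ and $X_{k-1}=X_k^{5/6}$ for $0\le k\le K$. Choose $K$ so that $X_{-1}\in[C_0,C_0^{6/5})$, where $C_0$ is a large constant. Then $K=O(\log\log X)$, so $C^K\le\log^CX$. Set

$$
r_k=X_{k-1},\qquad q_k=\lceil X_k/X_{k-1}\rceil.
$$

Induction gives

$$
\ell_k\le11^kX_k,\qquad X_k/X_0\le B_k\le2^kX_k.
$$

We have $r_{k-1}^2=X_k^{25/18}$, and $X_k$ grows doubly exponentially in $k$. So (6) holds for all $k$ once $C_0$ is large enough.

Put $u=X_{k-2}$, so that $X_{k-1}=u^{1.2}$ and $X_k=u^{1.44}$. Up to a factor $C^k$, the two terms in (9) are at most

$$
u^{1.2+7\cdot1.44-12}=u^{-0.72},\qquad u^{3\cdot1.44+10-12\cdot1.2}=u^{-0.08}.
$$

Hence $\kappa,\Omega\le\log^CX$, $\ell_K\le X\log^CX$ and $B_K\ge cX$. Apply Theorem 3 with $X=D/\log^{C'}D$ for a sufficiently large constant $C'$. ∎

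What does this imply for the empirical risk itself? In fixed dimension a moderate sample reproduces the whole landscape, so the lower bound carries over.

**Corollary 8.** *Let $d\ge13$ and $\Lambda\ge C\sqrt N$. Consider averages of $N$ functions, each with an $L$-Lipschitz gradient, whose initial gap is at most $\Delta$. Any algorithm that finds an $\epsilon$-stationary point of every such average with probability at least $2/3$ needs*

$$
\frac{\sqrt N\,L\Delta}{\epsilon^2\log^C\Lambda}
$$

*queries.*

*Proof.* Use the losses constructed for Theorem 2(c), with accuracy $2\epsilon$, gap $\Delta/3$, $\bar L=L$ and $\sigma=c\epsilon\sqrt{N/\log\Lambda}$. The corresponding $D$ lies between $c\Lambda/\sqrt N$ and $\Lambda$.

Draw a sample $S$ of size $N$. There are at most $\Lambda^C$ active coefficients. By Hoeffding's inequality, with probability at least $9/10$ all their noise averages have magnitude at most $C\sqrt{(\log\Lambda)/N}$. On this event, $\|\nabla\mathcal R_S-\nabla\mathcal R\|\le\epsilon$ everywhere.

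In the thirteen coordinates used, $\mathcal R_S-\mathcal R$ vanishes outside a ball of radius $Ch\ell$. Its magnitude is thus at most $C\epsilon h\ell\le\Delta/3$, provided the constant in the hypothesis of Theorem 3 is large enough. So $\mathcal R_S$ is an admissible finite sum.

Run on $S$, the algorithm finds a $2\epsilon$-stationary point of $\mathcal R$ with probability at least $3/5$. The lower bound proved for these losses is $\sigma^2D/(4\epsilon^2\log^CD)$, which gives the claim. ∎

Up to logarithms, this matches the bound $O(N+\sqrt N L\Delta/\epsilon^2)$ of SPIDER and PAGE (Fang et al., 2018; Li et al., 2021).

## 5 Conclusion

Adaptive sample sizes reach the statistical accuracy of every smooth non-convex risk with nearly linearly many queries when $d\le3$. No algorithm does so when $d\ge4$. From dimension 13 on, the known rates of SGD and variance reduction are optimal up to logarithms. For smooth losses this gap is purely computational, since $\tilde O(n)$ examples already determine a solution.

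We have not determined the exact exponents for $4\le d\le12$, and we do not claim that 13 is the smallest dimension for Theorem 2(c). Our assumptions bound the noise in gradients. An additional uniform bound on the loss values may change the critical dimension.

## A Appendix

### A.1 Proofs

**Proof of Lemma 1.** Take a net of the ball with mesh $\epsilon/(16\bar L)$, and a $1/2$-net of unit directions. Hoeffding's inequality and a union bound give $\|\nabla\mathcal R_S-\nabla\mathcal R\|\le\epsilon/8$ on the first net, with probability at least $1/2$. By smoothness, the difference is then at most $\epsilon/4$ on the whole ball.

A minimizer of $\mathcal R(w)+\frac\epsilon2\|w\|$ lies in the ball and is $\epsilon/2$-stationary. So the minimum of $\|\nabla\mathcal R_S\|$ over the ball is at most $3\epsilon/4$, and the claim follows. ∎

**Proof of Lemma 4.** Below its height, each function equals $|z|^2$ with $z=(y-\xi)/g$, where $g=1$ for a link. We have $|\xi'|\le C$ and $|\xi''|\le C/\ell$. For a guide, also $|g'|\le C\ell^{-1/2}$ and $|g''|\le C\ell^{-3/2}$. Differentiation gives

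$$
\partial_sz=-\frac{\xi'+zg'}g,\qquad\partial_s^2z=-\frac{\xi''+2g'\partial_sz+zg''}g.
$$

For a link, $|z|\le\ell$ and the second derivatives of $z$ are $O(1/\ell)$. For a guide, $|z|\le\sqrt{12\ell}$ and they are $O(\ell^{-1/2})$. In both cases $\|\nabla z\|\le C/g$. This proves (C1).

Since $|\nabla_y\Phi|=2|z|/g$, we get $|\partial_s\Phi|\le C|\nabla_y\Phi|$, so (B) holds everywhere. If $\Phi\ge\ell$, then $|\nabla_y\Phi|\ge2$, so (A) holds too. Property (C3) is immediate.

The energy bound for a link follows from (C1). A cross-section of a guide has volume at most $C(g\sqrt\ell)^m$, and the integrand is at most $C\ell/g^2$. The product is at most $C\ell^m$, because $g\le\sqrt\ell$ and $m\ge2$. The radius of a guide is at most $(1+\sqrt{12})\ell<9\ell/2$. ∎

**Proof of Lemma 5.** Write $F=[\tilde\Psi]_\tau$, and work on $\{F+W<H\}$. Because $H\le\ell^2$,

$$
|\tau''|\le C,\qquad(\tau')^2\le C\tau,\qquad0\le\tau'\le CH/r.
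$$

For $s\ge2$ we have $\tau\ge1$ and $\tau'\ge2$. On $[2\ell,3\ell]$ we have $\ell\le\tau<6\ell$. Thus clipping erases the cap of $\Psi$ at $12\ell$, and (C3) for $\Psi$ makes the three pieces of $F$ agree near their junctions.

*Smoothness of the floor.* With $u=\tilde\Psi/\tau$,

$$
\nabla F=\chi'(u)\nabla\tilde\Psi+\big(\chi(u)-u\chi'(u)\big)\nabla\tau. \tag{10}
$$

The second coefficient vanishes for $u\le1$. By concavity,

$$
1-\chi'(u)\le\chi(u)-u\chi'(u)\le\tfrac32. \tag{11}
$$

The first term of (10) is present only when $\tilde\Psi\le2\tau$, and then $\tilde\Psi\le2F$. The second is present only when $F\ge\tau$. Hence $\|\nabla F\|^2\le C\kappa F$.

The second derivatives of $(\psi,\tau)\mapsto[\psi]_\tau$ are $O(1/\tau)$, and they vanish unless $\tau\le\psi\le2\tau$. Hence $\|\nabla^2F\|\le C\kappa$ for $s>1$. As $s\downarrow1$, both $F$ and $\nabla F$ tend to zero, so the gradient is Lipschitz across $s=1$.

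*Smoothness of the wall.* Put $\mu=H/(H+\rho^2)$ and $v=(|y|-\rho)_+$. Then $W<H$ means $v^2<H+\rho^2$. As a function of $\rho$, the factor $\mu$ satisfies

$$
|\mu'|\le\frac{2\mu}{\sqrt{H+\rho^2}},\qquad|\mu''|\le\frac{6\mu}{H+\rho^2}.
$$

It follows that $|\nabla_yW|=2\mu v$, that $|\partial_\rho W|\le4\mu v$, and that the second derivatives of $W$ in $(\rho,y)$ are bounded. Using $|\rho'|\le C$, $|\rho''|\le C/\ell$ and $\mu v\le\sqrt H\le\ell$, we obtain

$$
|\partial_sW|\le C|\nabla_yW|,\qquad\|\nabla W\|^2\le C\mu W,\qquad\|\nabla^2W\|\le C. \tag{12}
$$

This completes (C1). The radius is at most $5r+\sqrt{H+25r^2}\le11r$.

*Property (C2).* First observe that

$$
|\nabla_y\Phi|=|\nabla_yF|+|\nabla_yW|. \tag{13}
$$

For $s\le2\ell$, both gradients point away from the origin. For $s\ge2\ell$, the wall vanishes on $|y|\le5r$, and $\nabla_yF$ vanishes outside this ball. In the last quarter, this is because $\nabla_yF\ne0$ implies $|y-b|^2\le2F<2r^2$. By (12) and (13), if $F$ satisfies (A) or (B), then so does $\Phi$, with constant $\max\{\kappa,C\}$.

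For $s\le2$ we have $W=|y|^2$, $0\le\partial_s\Phi\le C|y|$ and $|\nabla_y\Phi|\ge2|y|$. So (B) holds everywhere, and (A) holds when $|y|\ge1$. The latter includes all points with $\Phi\ge4\ell$.

For $s\ge2$, suppose first that $\tilde\Psi\ge\min\{\ell,\tau\}$. Then either $\chi'=0$ or $\tilde\Psi$ satisfies (A). On $[2\ell,3\ell]$ this follows from (C2) for $\Psi$. Elsewhere it holds because a fixed paraboloid satisfies (A) at heights at least one. By (10) and (11),

$$
\partial_sF+\kappa|\nabla_yF|\ge2\chi'+2(1-\chi')=2,
$$

which is (A).

Suppose instead that $\tilde\Psi<\min\{\ell,\tau\}$. Then $F=\tilde\Psi$ locally, so $F$ satisfies (A) or (B). Moreover $\Phi<2\ell$, because $W\le\tilde\Psi$ for $s\le2\ell$ and $W=0$ at such points afterwards. This proves (C2).

*Property (C3).* For $s\le1$, we have $F=0$ and $W=|y|^2$. Near $s=4\ell$, we have $\tau>H$. There $F+W=|y-b|^2$ if $|y-b|^2<H$, and $F\ge H$ otherwise.

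*Energy.* Each cross-section has volume at most $Cr^m$. So the constant term and the second term of (10) contribute at most $CH^2r^{m-2}$. The first term of (10) contributes at most $C\mathcal E(\Psi)$ on $[2\ell,3\ell]$, and at most $CH^{1+m/2}\le CH^2r^{m-2}$ elsewhere. By (12), the wall contributes at most

$$
C\mu H(H+\rho^2)^{m/2}=CH^2(H+\rho^2)^{m/2-1}\le CH^2r^{m-2}.\qquad∎
$$

**Proof of (L1) and (L2) in Proposition 7.** Write $F=[\tilde\Psi]_{\tau_*}$ and $W=\varphi(|y|-\rho)$. We have $|\tau_*'|\le2$, $|\tau_*''|\le2$ and $(\tau_*')^2\le4\tau_*$. The floor calculation above therefore shows that $\nabla F$ is $C^K$-Lipschitz.

Since $0\le\varphi'(u)\le2\min\{u_+,1\}$ and $|\varphi''|\le2$, the wall has a $C$-Lipschitz gradient and satisfies $|\partial_sW|\le C|\nabla_yW|$. Equation (13) still holds. For $s\ge3\ell$, this is because $\nabla_yF\ne0$ implies $|y-b|^2\le12\ell+8\le r^2$.

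We check the gradient on four ranges of time.

- For $s\le2$, we have $\partial_sW=0$, $0\le\partial_sF\le C\min\{|y|,1\}$ and $|\nabla_yW|=2\min\{|y|,1\}$. So $F+W$ satisfies (B).
- For $2\le s\le3\ell$, the proof of (C2) shows that $F+W$ satisfies (A) or (B).
- For $3\ell\le s\le3\ell+3$ and $|y-b|\ge1$, equations (10) and (11) give (A). The term $(s-3\ell)^2$ only increases the time derivative, so it preserves (A).
- For $s\ge3\ell+3$, we have $\partial_sV\ge-1-3+6=2$.

Thus $\|\nabla V\|\ge C^{-K}$ outside $Z$. Also $V(0)=0$ and $V\ge-s+(s-3\ell)_+^2\ge-4\ell$. This proves (L1).

Finally, $\tau_*$ vanishes outside $[1,7\ell]$, and $F=\frac32\tau_*$ for $|y|\ge5r$. Since $r\le\ell$, the function $V$ is non-random outside the ball of radius $10\ell$. This proves (L2). ∎
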